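# Smooth Activations Are Superpolynomially Stronger than ReLU in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common activation functions simulate one another at polynomial cost when the weights are polynomially bounded. We show that this equivalence fails for two-layer networks with unrestricted weights. We give an explicit function of a standard Gaussian input in $\mathbb R^d$ whose $L^2$ norm tends to one and whose range and Lipschitz constant are $d^{o(1)}$. A network of $d$ sigmoid, tanh, softplus or GELU neurons approximates it to error $d^{-\omega(1)}$. Every ReLU or threshold network needs $d^{\Omega(\sqrt{\log\log d})}$ neurons to reach even constant error, however large its weights are. The same bound holds for the smooth activations themselves if their weights are polynomially bounded. We also show that Barron's theorem has no polynomial converse for Lipschitz functions. The target is a determinant. The upper bound comes from a short tensor decomposition with large cancellations, and the lower bound shows that piecewise polynomial neurons cannot produce such cancellations.

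## 1 Introduction

A two-layer network has two natural measures of size: the number of its neurons and the magnitude of its weights. Classical approximation theory counts neurons (Pinkus, 1999). Much of the theory of generalization measures weights, through the Barron norm and its relatives (Barron, 1993; E, Ma and Wu, 2019). One implication between the two is well understood. By sampling neurons, a network of small norm can be approximated by a network of small width.

The reverse implication is more delicate, because a few neurons with very large weights can nearly cancel and leave a function of moderate size. Vardi and Shamir (2020) studied whether bounded functions ever need such weights. For ReLU networks, they proved that large weights can be removed if the depth is allowed to grow from $k$ to $3k+3$. Their theorem does not cover a fixed depth or smooth activations.

The same issue arises when activations are compared. With polynomially bounded weights, each sigmoid neuron can be replaced by polynomially many ReLUs. For this reason, results on expressive power are often stated for all standard activations at once (Eldan and Shamir, 2016). Once cancellations are allowed, replacing neurons one at a time is no longer efficient.

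Can every narrow two-layer network that approximates a bounded Lipschitz function be replaced by one with polynomial width and polynomial weights? Can it at least be replaced by a ReLU network of polynomial width? Does small width imply closeness to a function of small Barron norm? We answer all three questions in the negative.

### 1.1 Summary of Results

We construct a target $F_d$ on $\mathbb R^d$ with the following costs under the standard Gaussian distribution.

| Activation | Weights | $L^2$ error | Width |
|---|---|---|---|
| sigmoid, tanh, softplus, GELU, SiLU, ELU | unrestricted | $d^{-\omega(1)}$ | at most $d$ |
| any activation of polynomial growth | at most $\mathrm{poly}(d)$ | $0.9$ | $d^{\Omega(\sqrt{\log\log d})}$ |
| ReLU, threshold, any fixed piecewise polynomial | unrestricted | $0.9$ | $d^{\Omega(\sqrt{\log\log d})}$ |

We prove a related statement for uniform approximation on the unit ball. There is a bounded Lipschitz function that $k$ smooth neurons approximate arbitrarily well, while every function within distance $1/2$ of it has Barron norm $k^{\Omega(\sqrt{\log\log k})}$.

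**Is the separation caused by scale or precision?** Cheap separations exist if the target is huge or the error is tiny. The function $2^dx_1$ needs large weights, and $x_1^2$ needs many ReLUs at exponentially small error. Neither effect is present here. Our target has range and Lipschitz constant $d^{o(1)}$, and the lower bounds hold at constant error.

**Comparison with other weight-free lower bounds.** An argument that applies to sums of arbitrary ridge functions cannot separate two activations. Our lower bound uses the fact that a high derivative of a piecewise polynomial neuron is supported on hyperplanes.

**What remains open?** The gap is superpolynomial, but its exponent grows slowly, and we do not determine the largest possible gap. The results concern representation and make no claim about training.

### 1.2 Overview of the Approach

**The target.** Arrange $n^2$ input coordinates in a matrix $X$ and take $\det X/\sqrt{n!}$. This function is a linear combination of entries of the $n$-th order Gaussian score function. Stein's identity therefore converts its correlations into expected derivatives. Its correlation with any ridge function of unit norm is at most $n^{-n/2}$, so approximating it requires total weight of order $n^{n/2}$.

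**Few neurons with large weights.** We write the determinant as a sum of $2^{O(n\sqrt{\log n})}$ products of linear forms, far fewer than $n^{n/2}$. The idea is to factor a multivariate Vandermonde determinant $V$ as $V^2\cdot V^{-1}$ and decompose each factor separately. Finite differences then turn the products into smooth neurons.

**Why ReLUs cannot follow.** We group the neurons whose hyperplanes are close. On most lines, the breakpoints of one group are separated from those of all other groups. The norm of the whole network then bounds all the moments of each group, although it does not bound individual weights. These moment bounds show that each group has little correlation with the determinant.

### 1.3 Related Work

**Width and norm.** The inverse approximation theorem of E, Ma and Wu (2019) assumes that the approximating networks have bounded path norm. Parkinson et al. (2024) transfer width lower bounds to norm lower bounds by sampling. Lee et al. (2017) note that a literal converse to Barron's theorem fails because a single neuron can have a large gradient. Our counterexample has a small Lipschitz constant and survives approximation to constant error.

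**Large weights and activations.** For Boolean threshold circuits, Goldmann, Håstad and Razborov (1992) showed that large weights help at depth two and can be removed with one more layer. Maass, Schnitger and Sontag (1991) proved that sigmoid and threshold circuits are polynomially equivalent under polynomial weight bounds. They also separated the two models at constant size. We know of no earlier superpolynomial separation between standard activations at depth two for bounded Lipschitz targets at constant error.

**Lower bounds with unrestricted weights.** Eldan and Shamir (2016), Safran (2026), and Zhu and Ren (2026) prove such bounds in order to separate depths. Closest to our lower bound is the work of Shmalo (2026), who exploits the kinks of piecewise linear activations to prove a law of robustness without weight bounds. He points out that finite differences obstruct his method for smooth activations. Our result shows that this obstruction reflects a difference in expressive power.

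**Decompositions of the determinant.** Derksen (2016) computed the spectral and nuclear norms of the determinant tensor and improved exponentially on the $n!$ terms of the Leibniz formula. Houston, Goucher and Johnston (2024) bounded its rank by the Bell number. In characteristic zero, both rank bounds are $n^{(1-o(1))n}$. Our separation needs $n^{o(n)}$ terms.

**Score functions and finite differences.** We use the higher order Stein identity in the score function form of Janzamin, Sedghi and Anandkumar (2014). Only its classical Gaussian case is needed. Realizing powers of linear forms by finite differences of an activation is standard (Mhaskar, 1996; Pinkus, 1999).

## 2 Problem Formulation

**Input.** Unless stated otherwise, $x\sim\mathcal N(0,I_d)$ and $\|g\|=(\mathbb E\,g(x)^2)^{1/2}$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix.

**Networks.** A *ridge function* depends on $x$ only through one inner product $\langle w,x\rangle$. A two-layer $\sigma$-network of width $N$ is
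$$g(x)=\sum_{j=1}^N a_j\,\sigma(\langle w_j,x\rangle+b_j).$$

**Smooth activations.** We call a measurable $\sigma$ *smooth* if it has at most linear growth and there is an open interval on which it is infinitely differentiable and not a polynomial. All activations in the first row of the table qualify.

**Gated sums.** A *gated sum* of degree $s$ with $N\ge1$ gates is
$$g(x)=P_0(x)+\sum_{j=1}^N\mathbf 1\{\langle w_j,x\rangle>b_j\}\,P_j(x),\tag{1}$$
where the $P_j$ are arbitrary polynomials of degree at most $s$. If $\sigma$ is piecewise polynomial of degree $s$ with $r$ breakpoints, a $\sigma$-network of width $N$ equals almost everywhere a gated sum with $rN$ gates. Threshold networks have $s=0$ and ReLU networks have $s=1$.

**Barron norm.** For a function $h$ on the unit ball, $\mathcal B(h)$ is the infimum of $\int|\xi|\,d|\mu|(\xi)$ over complex measures $\mu$ such that, on the ball,
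$$h(x)=h(0)+\int\big(e^{\mathrm i\langle\xi,x\rangle}-1\big)\,d\mu(\xi).$$

## 3 Large Weights Save Neurons: Informal Results

**Theorem 1 (Separation, informal statement).** *Some bounded Lipschitz function on Gaussian space is approximated by $d$ smooth neurons, but by no two-layer network of polynomial width that has either polynomial weights or a fixed piecewise polynomial activation.*

The formal version is Theorem 6.

Barron's theorem approximates $h$ to $L^2$ error $\varepsilon$, under any distribution on the ball, with $O(\mathcal B(h)^2/\varepsilon^2)$ sigmoid neurons. One might hope that, up to polynomial factors, this accounts for every Lipschitz function that a narrow network can approximate.

**Theorem 2 (No polynomial converse, informal statement).** *The Barron norm needed to approximate a function is not bounded by any polynomial in its sigmoid width, its Lipschitz constant and the dimension.*

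The formal version is Theorem 7.

## 4 Decomposition of the Determinant

We describe the construction behind the upper bound here and verify it in the appendix.

**Encoding rows by polynomials.** Fix integers $\ell\ge1$ and $m\ge2$ with $m^\ell\ge n$, and put $E=\ell(m-1)$. Choose distinct points $a_1,\dots,a_n$ of the grid $\{0,\dots,m-1\}^\ell$. Let $L_c$ be the tensor product Lagrange polynomial of the grid point $a_c$. It has degree at most $m-1$ in each variable and total degree at most $E$, and it satisfies $L_c(a_i)=\delta_{ic}$. For $z_1,\dots,z_n\in\mathbb R^\ell$, define
$$V(z_1,\dots,z_n)=\det\big(L_c(z_i)\big)_{i,c\le n}.\tag{2}$$
Call a polynomial *separable* if it has the form $\prod_i\phi_i(z_i)$. We want to write $V$ as a short sum of separable polynomials. It suffices to do so up to Taylor order $E$ in each $z_i-a_i$.

**The square.** The polynomial $V^2$ is symmetric in $z_1,\dots,z_n$. As a function of each $z_i$, it lies in a space of dimension about $2^\ell n$. The space of all such symmetric polynomials has dimension only about $2^{\ell n}$.

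**The inverse.** Since $V(a_1,\dots,a_n)=1$, the inverse $V^{-1}$ has a Taylor expansion at that point. MacMahon's master theorem expresses the part we need through about $E^n$ separable polynomials.

**Balancing.** The product $V^2\cdot V^{-1}$ has about $(2^\ell\,\ell\,n^{1/\ell})^n$ terms. We take $\ell\approx\sqrt{\log_2n}$.

## 5 Formal Statement of the Results

### 5.1 Notation

The letter $C$ denotes an absolute constant, and $C_s$ denotes a constant depending only on $s$. Both may change from line to line. For $n\ge2$ and $d\ge n^2$, let $X$ be the $n\times n$ matrix formed by the first $n^2$ coordinates of $x$, and set
$$f(x)=\frac{\det X}{\sqrt{n!}}.$$
With $\lambda=\sqrt{\log_2n}$ and a sufficiently large absolute constant $C_0$, set
$$k_n=\big\lfloor(C_0\lambda4^\lambda)^n\big\rfloor=2^{(2+o(1))n\sqrt{\log_2n}}.$$

### 5.2 Upper bounds

**Theorem 3 (Decomposition).** *The $n\times n$ determinant is a sum of at most $(C\lambda4^\lambda)^n$ products of $n$ real linear forms.*

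**Theorem 4 (Smooth networks).** *For every smooth activation $\sigma$, there are $\sigma$-networks of width at most $k_n$ that converge to $f$ both in $\|\cdot\|$ and uniformly on bounded sets.*

### 5.3 Correlation bounds

**Theorem 5 (Correlation with the determinant).**

*(a) Every square-integrable ridge function $u$ satisfies $|\mathbb E[uf]|\le n^{-n/2}\|u\|$.*

*(b) Every gated sum $g$ of degree $s$ with $N$ gates satisfies*
$$|\mathbb E[gf]|\le C_s\,(Nn)^{3s+4}\,3^n\,n^{-n/2}\,\|g\|.$$

Part (b) places no condition on the parameters of $g$.

### 5.4 Separations

**Theorem 6 (Gaussian inputs).** *Let $\eta_d=\sqrt{\log_2\log_2d}$. For all large $d$ there is a function $F_d:\mathbb R^d\to\mathbb R$ with $\|F_d\|=1-o(1)$, whose supremum norm and Lipschitz constant are at most $d^{o(1)}$, such that the following hold.*

1. *For every smooth activation $\sigma$, some $\sigma$-network $g$ of width at most $d$ has $\|g-F_d\|\le d^{-\omega(1)}$.*
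2. *If $g=\sum_jg_j$ is a finite sum of ridge functions with $\|g-F_d\|\le0.9$, then*
$$\sum_j\|g_j\|\ge d^{(1/4-o(1))\eta_d}.$$
3. *For fixed $s$, every gated sum $g$ of degree $s$ with $\|g-F_d\|\le0.9$ has at least $d^{(1/(12s+16)-o(1))\eta_d}$ gates.*

For a fixed activation of polynomial growth, a neuron with polynomially bounded parameters has norm at most $\mathrm{poly}(d)$. Item 2 therefore gives the second row of the table. Item 3 gives the third.

**Theorem 7 (Unit ball).** *On the unit ball of $\mathbb R^{n\times n}$, the function $\Phi(X)=n^{n/2}\det X$ is bounded by $1$ and is $n$-Lipschitz. For every smooth activation, it is a uniform limit of networks of width at most $k_n$. Every $h$ with $\sup_{|X|\le1}|h-\Phi|\le1/2$ satisfies*
$$\mathcal B(h)\ge\tfrac12\big(\sqrt n/e\big)^n=k_n^{(1/4-o(1))\sqrt{\log_2n}}.$$

All proofs are in Appendix A.

# Appendix

## A Proof of Theorems

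**Proof of Theorem 3.** We use the notation of Section 4. Let $\mathcal I$ be the ideal generated by the monomials of degree $E+1$ in the coordinates of a single $z_i-a_i$, for $i=1,\dots,n$.

*Step 1: the square.* Let $W$ be the space of polynomials on $\mathbb R^\ell$ of degree at most $2m-2$ in each variable. Then $V^2$ is a symmetric element of $W^{\otimes n}$. Symmetric tensors are spanned by the powers $\phi^{\otimes n}$ with $\phi\in W$. Choosing a basis among these powers writes $V^2$ as a sum of at most
$$R_1=\binom{(2m-1)^\ell+n-1}{n}\le\Big(e\Big(1+\frac{(2m)^\ell}{n}\Big)\Big)^n$$
separable polynomials.

*Step 2: the inverse.* MacMahon's master theorem (MacMahon, 1915) states that, as formal power series in the entries of an $n\times n$ matrix $Y$,
$$\frac1{\det(I-Y)}=\sum_{k\in\mathbb N^n}[t_1^{k_1}\cdots t_n^{k_n}]\prod_{i=1}^n\Big(\sum_cY_{ic}t_c\Big)^{k_i}.$$
Here brackets denote coefficient extraction. Substitute $Y_{ic}=\delta_{ic}-L_c(z_i)$, so that $\det(I-Y)=V$. Row $i$ of $Y$ depends only on $z_i$ and vanishes at $a_i$. Hence every term with some $k_i>E$ lies in $\mathcal I$. The sum $G$ of the remaining terms satisfies $VG\equiv1\pmod{\mathcal I}$.

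We have $G=[t_1^E\cdots t_n^E]\,Q(t,z)$, where
$$Q(t,z)=\prod_{i=1}^n\ \sum_{k=0}^Et_i^{E-k}\Big(\sum_cY_{ic}t_c\Big)^k.$$
For each $t\in\mathbb R^n$, the polynomial $Q(t,\cdot)$ is separable. The span of these polynomials equals the span of the coefficients of $Q$ in $t$, so it contains $G$. Since $Q$ is homogeneous of degree $nE$ in $t$, this span has dimension at most
$$R_2=\binom{nE+n-1}{n-1}\le(e(E+1))^n\le(e\ell m)^n.$$
Thus $G$ is a sum of at most $R_2$ separable polynomials. Products of separable polynomials are separable, and so
$$V\equiv V^2G=\sum_{\nu=1}^{R_1R_2}\prod_i\phi_{\nu i}(z_i)\pmod{\mathcal I}.\tag{3}$$

*Step 3: recovering the determinant.* Let $T_i\phi$ be the Taylor polynomial of $\phi$ at $a_i$ of total degree $E$. For a matrix $X$, define the linear functional
$$\Lambda_i\phi=\sum_cX_{ic}\,(T_i\phi)(a_c).$$
Since $T_iL_c=L_c$, we have $\Lambda_iL_c=X_{ic}$. The functional $\Lambda_1\otimes\cdots\otimes\Lambda_n$ vanishes on $\mathcal I$, and by the Leibniz formula it maps $V$ to $\det X$. Applying it to (3) gives
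$$\det X=\sum_{\nu=1}^{R_1R_2}\prod_i\Lambda_i\phi_{\nu i}.$$
Each factor is a linear form in $X$.

*Step 4: parameters.* Take $\ell=\lceil\lambda\rceil$ and $m=\lceil n^{1/\ell}\rceil$. Then $2^{\lambda-1}\le n^{1/\ell}\le2^\lambda$. It follows that $m\le2^{\lambda+1}$ and $m^\ell\le n(1+2^{1-\lambda})^{\lambda+1}\le e^2n$. Hence $R_1\le(C2^\lambda)^n$ and $R_2\le(C\lambda2^\lambda)^n$. $\square$

**Proof of Theorem 4.** By Theorem 3 and the polarization identity
$$y_1\cdots y_n=\frac1{2^nn!}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\Big(\sum_i\epsilon_iy_i\Big)^n,$$
the function $f$ is a linear combination of at most $(2C\lambda4^\lambda)^n$ powers $\langle w,x\rangle^n$.

Choose $b$ and $c>0$ such that $\sigma$ is infinitely differentiable near $[b-c,b+c]$ and $\sigma^{(n)}(b)\ne0$. For $h>0$, let
$$D_h(t)=\frac1{h^n\sigma^{(n)}(b)}\sum_{j=0}^n(-1)^{n-j}\binom nj\sigma(b+jht).$$
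If $n|ht|\le c$, the mean value theorem for finite differences gives $D_h(t)=t^n\sigma^{(n)}(\xi)/\sigma^{(n)}(b)$ for some $\xi$ with $|\xi-b|\le n|ht|$. So $D_h(t)\to t^n$ uniformly on bounded sets as $h\to0$.

If $n|ht|>c$, linear growth bounds the sum by a constant times $|ht|$, and hence by a constant times $|ht|^n$. In both cases $|D_h(t)|\le K|t|^n$, with $K$ independent of $h$ and $t$. Dominated convergence gives $\|D_h(\langle w,x\rangle)-\langle w,x\rangle^n\|\to0$.

Each power uses $n+1\le2^n$ neurons. The total width is at most $k_n$ when $C_0\ge4C$. $\square$

**Proof of Theorem 5.** We may assume $d=n^2$. Indeed, fixing the other coordinates preserves ridge functions and gated sums, and we can then average over those coordinates using the Cauchy–Schwarz inequality.

For a unit vector $w$, write $x=tw+y$ with $y\perp w$. Then $t$ and $y$ are independent standard Gaussians. Let $\varphi$ be the density of $t$, and let $h_r$ be the orthonormal Hermite polynomials. Lemma 9 gives
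$$f(tw+y)=\sum_{r=0}^nh_r(t)\,c_r(y),\qquad\|c_r\|\le n^{-r/2},\tag{4}$$
where $c_r$ is orthogonal to all polynomials of degree less than $n-r$.

For (a), take $w$ to be the direction of $u$. Since $\mathbb Ec_r=0$ for $r<n$, we get $|\mathbb E[uf]|=|\mathbb E[uh_n]\,\mathbb Ec_n|\le n^{-n/2}\|u\|$.

For (b), we may assume that $n$ is large in terms of $s$. Smaller $n$ are covered by the Cauchy–Schwarz inequality and the choice of $C_s$. In (1), absorb the constant gates into $P_0$ and normalize $|w_j|=1$. To *flip* gate $j$ is to replace $(w_j,b_j,P_j)$ by its negative and $P_0$ by $P_0+P_j$. This leaves $g$ unchanged almost everywhere.

*Step 1: clusters.* Put $\delta=n^{-3}$ and
$$v_j=\big((1+|b_j|)w_j,\ b_j\big).$$
Join $j$ and $l$ if $\min_\pm|v_j\pm v_l|\le\delta/N$, and call the connected components *clusters*. In each cluster choose a root $(w,b)$, flipped so that $b\ge0$. Flip the other gates along a spanning tree so that each $v_j$ is within $\delta$ of the root's vector. Every gate of the cluster then satisfies
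$$|b_j-b|\le\delta,\qquad(1+b)|w_j-w|\le2\delta.$$

Fix a cluster $J$, let $g_J$ be the sum of its terms in (1), and use the coordinates $x=tw+y$ of its root. Write $\alpha_j=\langle w_j,w\rangle$. For $j\in J$ we have $1-\alpha_j\le|w_j-w|$, so $\alpha_j\ge1/2$. Gate $j$ is on exactly when
$$t>\tau_j(y):=\frac{b_j-\langle w_j,y\rangle}{\alpha_j}.$$
Moreover,
$$|\tau_j(y)-b|\le2\big(|b_j-b|+b(1-\alpha_j)+|w_j-w||y|\big)\le6\delta(1+|y|).\tag{5}$$

*Step 2: most lines isolate the cluster.* Let $j\in J$ and $l\notin J$, and put $\beta=\alpha_l/\alpha_j$. The argument of gate $l$ at the breakpoint of gate $j$ is
$$Z_{jl}(y)=\langle w_l,\tau_j(y)w+y\rangle-b_l=\langle w_l-\beta w_j,y\rangle-(b_l-\beta b_j).$$
Since $w_l-\beta w_j\perp w$, this is a possibly degenerate Gaussian variable with second moment
$$\kappa^2=|w_l-\beta w_j|^2+(b_l-\beta b_j)^2.$$

Both $w_l$ and $w_j$ are unit vectors, so $||\beta|-1|\le\kappa$. Let $\epsilon$ be the sign of $\beta$, with $\epsilon=1$ if $\beta=0$. Then $|w_l-\epsilon w_j|\le2\kappa$ and $|b_l-\epsilon b_j|\le\kappa(1+|b_j|)$. Therefore
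$$\delta/N<|v_l-\epsilon v_j|\le4\kappa(1+|b_j|)\le8\kappa(1+b).$$

A Gaussian variable $Z$ with second moment $\kappa^2$ satisfies $\Pr(|Z|\le\rho)\le4\rho/\kappa$. This is trivial for $\rho\ge\kappa/4$. Otherwise, either its standard deviation or the absolute value of its mean is at least $\kappa/\sqrt2$, and in both cases its density on $[-\rho,\rho]$ is at most $1/\kappa$. Set
$$\rho=\frac{\delta}{512N^3(1+b)}.$$
Call $y$ *good* if all of the following hold:

- $|Z_{jl}(y)|>\rho$ for all $j\in J$ and $l\notin J$;
- $|y|\le4n$;
- $\int g(tw+y)^2\varphi(t)\,dt\le16\|g\|^2$.

Each condition fails with probability at most $1/16$. This follows from a union bound for the first and from Markov's inequality for the others. So $y$ is good with probability at least $3/4$.

*Step 3: moments of the cluster.* For an infinitely differentiable function $\psi$ on $\mathbb R$, define
$$\mu_y(\psi)=\sum_{j\in J}\sum_{i=0}^s(-1)^{i+1}\,(\partial_w^iP_j)\big(\tau_j(y)w+y\big)\ \psi^{(s-i)}\big(\tau_j(y)\big).$$
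If $\psi$ and its derivatives decay faster than every power at $+\infty$, integration by parts gives
$$\mu_y(\psi)=\int g_J(tw+y)\,\psi^{(s+1)}(t)\,dt.\tag{6}$$
Let $M_q(y)=\mu_y\big((t-b)^q\big)$. Each nonzero term of $M_q$ is a polynomial in $y$ of degree at most $(s-i)+(q-s+i)$. Hence $\deg M_q\le q$.

Let $y$ be good. Let $\chi$ be the indicator of the $\rho/2$-neighborhood of $\{\tau_j(y):j\in J\}$, convolved with a standard mollifier of radius $\rho/4$. Then $\chi=1$ near each $\tau_j(y)$, and $|\chi^{(i)}|\le C_s\rho^{-i}$ for $i\le s+1$. By (5), $\chi$ is supported in $|t-b|\le\theta$, where $\theta:=31n^{-2}$ satisfies $\rho\le\theta\le1$.

No gate outside $J$ switches within distance $\rho$ of any $\tau_j(y)$ with $j\in J$. So near the support of $\chi$, the function $g-g_J$ is locally a polynomial in $t$ of degree at most $s$. Its integral against $(\chi\cdot(t-b)^q)^{(s+1)}$ is therefore zero, and (6) yields
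$$M_q(y)=\mu_y\big(\chi\cdot(t-b)^q\big)=\int g(tw+y)\,\big(\chi\cdot(t-b)^q\big)^{(s+1)}\,dt.$$
By the Leibniz rule, the derivative in this integral is at most $C_s(1+q)^{s+1}\rho^{-s-1}\theta^q$ in absolute value. By the Cauchy–Schwarz inequality and the third condition on $y$,
$$\int_{|t-b|\le1}|g(tw+y)|\,dt\le Ce^{(b+1)^2/4}\|g\|.$$
Since $(1+q)^{s+1}\le C_s2^q$, every good $y$ satisfies
$$|M_q(y)|\le A(2\theta)^q,\qquad A:=C_s\rho^{-s-1}e^{(b+1)^2/4}\|g\|.$$
With the convention $0^0=1$, Lemma 10 now gives
$$\|M_q\|\le A\big(C\sqrt q/n\big)^q\qquad\text{for all }q\ge0.\tag{7}$$

*Step 4: correlation of the cluster.* Lemma 11 provides entire functions $\Psi_r(t)=\sum_q\psi_{rq}(t-b)^q$ with $\Psi_r^{(s+1)}=h_r\varphi$. By that lemma and (7), for large $n$,
$$|\psi_{rq}|\,\|M_q\|\le C_sAe^{-b^2/3}\,3^r(C/n)^q\le C_sAe^{-b^2/3}\,3^rn^{-q/2}.\tag{8}$$
Using (4) and (6),
$$\mathbb E[g_Jf]=\sum_{r=0}^n\mathbb E\big[c_r(y)\,\mu_y(\Psi_r)\big]=\sum_{r=0}^n\sum_{q\ge0}\psi_{rq}\,\mathbb E[c_rM_q].$$
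We may apply $\mu_y$ term by term because the Taylor series and its derivatives converge locally uniformly. We may exchange the sum and the expectation because (8) is summable in $q$.

Since $\deg M_q\le q$, the terms with $q<n-r$ vanish. By (4) and (8),
$$|\mathbb E[g_Jf]|\le C_sAe^{-b^2/3}\sum_{r=0}^n3^rn^{-r/2}\sum_{q\ge n-r}n^{-q/2}\le C_sAe^{-b^2/3}\,3^nn^{-n/2}.$$
The function $(1+b)^{s+1}e^{(b+1)^2/4-b^2/3}$ is bounded on $b\ge0$. Hence
$$Ae^{-b^2/3}\le C_s(Nn)^{3s+3}\|g\|.$$
There are at most $N$ clusters, and $\mathbb E[P_0f]=0$ because $s<n$. Summing over the clusters proves (b). $\square$

**Proof of Theorem 6.** Let $n$ be the largest integer with $k_n\le d$. Then $n^2\le d$ and $\log_2d=(2+o(1))n\sqrt{\log_2n}$. Consequently, for every fixed $c>0$,
$$n^{n/2}=d^{(1/4+o(1))\eta_d},\qquad e^{cn}=d^{o(1)},\qquad e^{-cn^2}=d^{-\omega(1)}.\tag{9}$$

Define $F_d$ by projecting $X$ onto the ball of radius $2n$ and then applying $f$. Maclaurin's inequality, applied to the squared singular values of $X$, gives
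$$|\det X|^2\le\big(|X|^2/n\big)^n,\qquad|\nabla\det X|^2\le n\big(|X|^2/n\big)^{n-1}.\tag{10}$$
The projection is $1$-Lipschitz and $n!\ge(n/e)^n$. So the supremum norm and the Lipschitz constant of $F_d$ are at most $(2\sqrt e)^n=d^{o(1)}$.

By homogeneity, $|F_d-f|\le|f|\,\mathbf 1\{|X|>2n\}$. Gaussian hypercontractivity gives $(\mathbb Ef^4)^{1/2}\le3^n$, and Gaussian concentration gives $\Pr(|X|>2n)\le e^{-n^2/2}$. Therefore
$$\|F_d-f\|^2\le3^ne^{-n^2/4}=d^{-\omega(1)}.$$
Since $\|f\|=1$, this gives the claim about $\|F_d\|$. Together with Theorem 4, it proves item 1.

Now suppose $\|g-F_d\|\le0.9$. For large $d$ we have $\|g-f\|\le0.95$, so $\mathbb E[gf]\ge0.05$ and $\|g\|\le2$. For a sum of ridge functions, Theorem 5(a) gives $\sum_j\|g_j\|\ge0.05\,n^{n/2}$. For a gated sum, Theorem 5(b) gives $(Nn)^{3s+4}\ge n^{n/2}/(C_s3^n)$. Items 2 and 3 follow from (9). $\square$

**Proof of Theorem 7.** The bounds on $\Phi$ follow from (10), and the approximation follows from Theorem 4.

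Let $\pi$ be a uniformly random permutation, and let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. Let $X$ have entries $X_{i,\pi(i)}=\epsilon_i/\sqrt n$ and zeros elsewhere. Then $|X|=1$ and $\Phi(X)=\operatorname{sgn}(\pi)\prod_i\epsilon_i$. In particular, $\mathbb E\Phi=0$ and $\mathbb E[\Phi h]\ge1/2$.

For every frequency $\xi\in\mathbb R^{n\times n}$,
$$\Big|\mathbb E\big[\Phi(X)e^{\mathrm i\langle\xi,X\rangle}\big]\Big|=\frac1{n!}\Big|\det\big(\sin(\xi_{ic}/\sqrt n)\big)_{i,c}\Big|\le\frac{n^{n/2}}{n!}\,|\xi|.$$
The last step is Hadamard's inequality: the first row has norm at most $|\xi|$, and every other row has norm at most $\sqrt n$. Integrating against any measure that represents $h$ gives $1/2\le\mathcal B(h)\,n^{n/2}/n!$. The claim follows from $n!\ge(n/e)^n$. $\square$

### A.1 Auxiliary lemmas

**Lemma 8 (Higher order Stein identity, Gaussian case; see Janzamin, Sedghi and Anandkumar, 2014).** *Let $p$ be the standard Gaussian density and $\mathcal S_r=(-1)^r\nabla^{(r)}p/p$. Every polynomial $G$ satisfies $\mathbb E[G\,\mathcal S_r]=\mathbb E[\nabla^{(r)}G]$.*

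In one dimension, $\mathcal S_r=\sqrt{r!}\,h_r$. In any dimension, an entry of $\mathcal S_r$ with distinct indices is the product of the corresponding coordinates.

**Lemma 9 (The determinant along one direction).** *Let $d=n^2$. Then $\|f\|=1$, and $f$ is orthogonal to all polynomials of degree less than $n$. For every unit vector $w$, the expansion (4) holds, and $c_r$ is orthogonal to all polynomials in $y$ of degree less than $n-r$.*

**Proof.** The $n!$ monomials of the determinant are orthonormal, so $\|f\|=1$. Each is an entry of $\mathcal S_n$, so by Lemma 8 it is orthogonal to polynomials of degree less than $n$.

Expand $f$ in Hermite polynomials of $t$, with coefficients $c_r(y)=\mathbb E_t[h_r(t)f]$. If $\deg M<n-r$, then $\mathbb E[c_rM]=\mathbb E[f\,h_r(t)M(y)]=0$. Lemma 8 in the variable $t$ gives $c_r=\mathbb E_t[\partial_w^rf]/\sqrt{r!}$, so $\|c_r\|^2\le\|\partial_w^rf\|^2/r!$.

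Multiplying $X$ on the left and right by orthogonal matrices preserves the Gaussian law and changes $f$ at most by a sign. By the singular value decomposition, we may therefore assume that $w$ is diagonal, with entries $\omega_i$ satisfying $\sum_i\omega_i^2=1$. Then
$$\partial_w^r\det X=r!\sum_{|S|=r}\Big(\prod_{i\in S}\omega_i\Big)\det X_{S^c,S^c}.$$
These minors are orthogonal, and each has squared norm $(n-r)!$. By Maclaurin's inequality,
$$\|c_r\|^2\le\binom nr^{-1}\sum_{|S|=r}\prod_{i\in S}\omega_i^2\le n^{-r}.\qquad\square$$

**Lemma 10 (From most points to $L^2$).** *Let $y$ be a standard Gaussian vector of dimension at most $n^2$, and let $M$ be a polynomial of degree at most $q$. If $\Pr(|M(y)|\le B)\ge3/4$, then $\|M\|\le B(80n\sqrt q)^q$.*

**Proof.** The case $q=0$ is immediate, so let $q\ge1$. Fix a point $y_0$ and put $u_0=1/(4(n+|y_0|))$. For $0\le u\le u_0$, the relative entropy of the law of $(1-u)y+uy_0$ with respect to that of $y$ is at most
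$$\tfrac12u^2\big(|y_0|^2+3n^2\big)\le\tfrac3{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $|M((1-u)y+uy_0)|\le B$ with probability at least $1/2$. By Fubini's theorem, there is a $y$ for which this bound holds on a set $U\subset[0,1]$ of values of $u$ with measure at least $u_0/2$.

The Remez inequality (see Borwein and Erdélyi, 1995) states that a univariate polynomial $P$ of degree at most $q$ satisfies $\sup_{[0,1]}|P|\le(4/|U|)^q\sup_U|P|$. Evaluating at $u=1$ gives
$$|M(y_0)|\le B\big(32(n+|y_0|)\big)^q.$$
Finally, $(\mathbb E|y|^{2q})^{1/(2q)}\le n\sqrt{2q}$ and $32(1+\sqrt2)\le80$. $\square$

**Lemma 11 (Antiderivatives of Hermite functions).** *For integers $r,s\ge0$ there is an entire function $\Psi_r$ with $\Psi_r^{(s+1)}=h_r\varphi$. The function and its derivatives decay faster than every power at $+\infty$. Its Taylor coefficients at any $b\ge0$ satisfy*
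$$|\psi_{rq}|\le C_s\,3^r\,e^{-b^2/3}\,e^{10q}\,q^{-q/2}.$$

**Proof.** Take
$$\Psi_r(z)=\frac{(-1)^{s+1}}{s!}\int_0^\infty u^s\,(h_r\varphi)(z+u)\,du.$$
Integration by parts gives the stated derivative. The decay is inherited from $\varphi$.

For a standard Gaussian $Z$, we have $h_r(z)=\mathbb E(z+\mathrm iZ)^r/\sqrt{r!}$. Every complex $v$ satisfies $|v|^r/\sqrt{r!}\le8^{r/2}e^{|v|^2/16}$. Together these give $|h_r(z)|\le2\cdot3^re^{|z|^2/8}$. For $a\ge0$ and complex $\zeta$ with $|\zeta|\le R$, it follows that
$$|(h_r\varphi)(a+\zeta)|\le3^r\exp\Big(\frac{(a+R)^2}8-\frac{a^2}2+aR+\frac{R^2}2\Big)\le3^re^{-a^2/3+10R^2}.$$
Taking $a=b+u$ and integrating gives $|\Psi_r(b+\zeta)|\le C_s3^re^{-b^2/3+10R^2}$. The case $q=0$ is this bound with $R=0$. For $q\ge1$, apply Cauchy's estimate with $R=\sqrt q$. $\square$
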